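# The time needed to measure the dimension of a complex quantum environment: Bounds with and without time reversal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system of dimension $d_S\ge2$ interacts with an inaccessible environment of dimension $d_E$ through repeated applications of one unknown unitary. We ask how many steps an observer who controls the system and an ideal quantum memory needs in order to find $d_E$. For a Haar-distributed unitary, $O(d_E)$ steps give any fixed relative accuracy. For any mixing dynamics, the same measurement yields the inverse purity of the stationary environmental state. An exact representation of the Haar-averaged process shows that every forward protocol, with arbitrary quantum feedback, needs $\Omega(\min\{d_E,\,d_S^{2/5}d_E^{4/5}\})$ steps. The linear law is thus optimal for $d_S\ge\sqrt{d_E}$. It is also optimal, for every $d_S$, among protocols that set aside at least one output in every $\sqrt{d_E}$ steps. Finally, if the unitary can be reversed, $O(D^{2/3}\log D)$ steps distinguish dimension $D$ from a fixed large multiple of $D$. At fixed $d_S$, time reversal therefore gives a polynomial advantage.

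## I. INTRODUCTION

The environment of an open quantum system is usually too complex to be modeled in detail [1], which makes it natural to treat the dynamics statistically. Gessner and Breuer [2] did this by averaging over the unitary group. Their averages depend on the dimension $d_E$ of the environment. They noted that an effective value has to be used for this number, and left its definition and efficient measurement open. In Ref. [3] they fixed it by equating a long-time average with the unitary average. In this paper we ask what such a measurement costs. If the dynamics is unknown, for how long must one observe an open system to learn the size of its environment?

We consider one unknown unitary $U$ that acts repeatedly on system and environment. The environment is never accessed or reset. Between the steps an observer may act on the system and on a quantum memory, and the cost is the number $T$ of steps. Let $U_{ba}=\langle b|U|a\rangle$ be the blocks of $U$ in a basis of the system. For Haar-distributed $U$, everything observable is contained in the integrals

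$$\big\langle K_{w'}^\dagger K_w\big\rangle=\int d\mu(U)\,K_{w'}^\dagger K_w,\qquad K_w=U_{b_Ta_T}\cdots U_{b_1a_1}.\tag{1}$$

For $T=1$ they describe the completely depolarizing channel, whatever the value of $d_E$. We will need these moments when their order $2T$ is comparable to $d_E$.

Temporal correlations are known to witness Hilbert space dimensions [4,5], and bond dimensions can be tested when many copies of a state are available [6]. Figueroa-Romero, Modi and Pollock [7] showed that random processes are almost memoryless when $d_E$ is exponentially large in $T$. Collins, González-Guillén and Pérez-García [8] treated the related homogeneous random matrix product states for bond dimensions above the fifth power of the chain length. The standard approximations of Haar moments against adaptive observers have errors of order $T^2/(d_Sd_E)$ [9], so at fixed $d_S$ they end at $T\sim\sqrt{d_E}$. With direct access to independent copies of a state, mixedness testing and purity estimation take a number of copies linear in the dimension [10,11]. We borrow from these last works the use of Young diagram contents and of averaged swap tests. To our knowledge, neither a linear upper bound nor a lower bound beyond $\sqrt{d_E}$ was known for an environment seen only through a small system.

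In Sec. II we represent the integrals (1) exactly by two Young diagrams. In Sec. III this leads to lower bounds for adaptive observers. Section IV constructs an observable that measures an effective dimension for any mixing dynamics, and that finds $d_E$ in $O(d_E)$ steps for the Haar ensemble. The two bounds match if $d_S\ge\sqrt{d_E}$, or if the observer sets aside one output in every $\sqrt{d_E}$ steps. For fixed $d_S$ and unrestricted feedback we only locate the exponent between $4/5$ and $1$.

Section V shows that time reversal achieves the exponent $2/3$ in distinguishing two dimensions with a fixed large ratio. Advantages of time reversal are known for other tasks [12,13]. The group-theoretic and random matrix derivations are given in the appendices. Throughout, $C$ denotes absolute constants.

## II. AVERAGE MULTI-TIME EVOLUTION OF AN OPEN QUANTUM SYSTEM

### A. Protocols

Let $d=d_Sd_E$. A protocol starts from a state of the system $S$, the environment $E$ and a memory $M$ of any size. This state may contain arbitrary correlations but does not depend on $U$. In step $t=1,\dots,T$, the unitary $U$ acts on $SE$ and then a control unitary $C_t$ acts on $SM$. Finally $SM$ is measured. Intermediate measurements are included, since they can be deferred.

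The total evolution is $\sum_wK_w\otimes C_w$, where $w=(a_1,b_1,\dots,a_T,b_T)$ and

$$C_w=C_T|b_T\rangle\langle a_T|\cdots C_1|b_1\rangle\langle a_1|.$$

We regard the words $w$ as a basis of $\mathcal W=A_1\otimes B_1\otimes\cdots\otimes A_T\otimes B_T$, with factors of dimension $d_S$. The Haar measure is invariant under conjugation by unitaries of $E$, so

$$\big\langle K_{w'}^\dagger K_w\big\rangle=d_S^{-T}\langle w'|L|w\rangle\,I_E\tag{2}$$

for an operator $L$ on $\mathcal W$. Hence only the initial state of $SM$ matters. By enlarging $M$ we take it to be a pure state $\psi$.

Put $|\Psi\rangle=d_S^{-T/2}\sum_w|w\rangle\otimes C_w|\psi\rangle$. We compare the averaged final state $\bar\rho$ of $SM$ with the state $\rho^\infty$ obtained when each $U$ is replaced by the completely depolarizing channel on $S$:

$$\bar\rho=\mathrm{Tr}_{\mathcal W}\{L|\Psi\rangle\langle\Psi|\},\qquad \rho^\infty=\mathrm{Tr}_{\mathcal W}|\Psi\rangle\langle\Psi|,\qquad \Delta=\tfrac12\|\bar\rho-\rho^\infty\|_1.\tag{3}$$

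The unit vector $\Psi$ is prepared by moving the state of $S$ into $A_t$ in step $t$, and then preparing $B_tS$ in a maximally entangled state. Order the registers as $A_1,B_1,A_2,B_2,\dots$ In the state $\Psi$, each $B_t$ is maximally mixed and uncorrelated with all earlier registers. If $X$ acts only on $B_t$ and earlier registers, then

$$\langle\Psi|X|\Psi\rangle=d_S^{-1}\langle\Psi|\mathrm{Tr}_{B_t}X|\Psi\rangle.\tag{4}$$

### B. The general result

For $s<u<v$, let $r_{suv}$ be the permutation that exchanges the adjacent integer intervals $[s,u)$ and $[u,v)$. It adds $v-u$ on the first interval and subtracts $u-s$ on the second. For a permutation $\pi$, let $\pi_A$ move the content of $A_t$ to $A_{\pi(t)}$, and define $\pi_B$ likewise. We set

$$R_{suv}=(r_{suv})_A(r_{suv})_B,\qquad \tilde R_{suv}=(r_{s+1,u+1,v+1})_A(r_{suv})_B.$$

Thus $R$ permutes the pairs $(A_t,B_t)$, while $\tilde R$ permutes the pairs $(B_t,A_{t+1})$. The content $c$ of a box in a Young diagram is its column index minus its row index. The following is derived in Appendix A.

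**Result 1.** *Let $T\le d_E/2$. There is an isometry $\mathcal J$ from $\mathcal W$ into a space carrying two commuting observables, whose values are Young diagrams $\lambda$ and $\nu$ with $T$ and $T+1$ boxes, such that*

$$L=\mathcal J^\dagger Z\mathcal J,\qquad Z=\frac{\prod_{\square\in\nu}(1+c/d_E)}{\prod_{\square\in\lambda}(1+c/d)}.\tag{5}$$

*Neither $\mathcal J$ nor the two observables depend on $d_E$. Equation (5) also holds with $Z$ replaced by $Z'$, in which all contents are negated. If $\mathrm E$ denotes the expectation in the state $\mathcal J\Psi$, then*

$$m_\nu:=\mathrm E\sum_{\square\in\nu}c^2=\binom{T+1}2+\sum_{1\le s<u<v\le T+1}\langle\Psi|R_{suv}|\Psi\rangle,\tag{6}$$

$$m_\lambda:=\mathrm E\sum_{\square\in\lambda}c^2=\binom{T}2+\sum_{1\le s<u<v\le T}\langle\Psi|\tilde R_{suv}|\Psi\rangle.\tag{7}$$

### C. Distance from the memoryless process

Since $|c|\le T$, all factors in Eq. (5) are positive. We have $L=\mathcal J^\dagger\bar Z\mathcal J$ with

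$$\bar Z=\frac{Z+Z'}2\ \ge\ \sqrt{ZZ'}=\left[\frac{\prod_{\nu}(1-c^2/d_E^2)}{\prod_{\lambda}(1-c^2/d^2)}\right]^{1/2}.\tag{8}$$

For any operator $0\le X\le I$ on $SM$,

$$\mathrm{Tr}\{X(\rho^\infty-\bar\rho)\}=\langle\mathcal J\Psi|(1-\bar Z)\otimes X|\mathcal J\Psi\rangle\le\mathrm E(1-\bar Z)_+ .$$

Thus $\Delta\le\mathrm E(1-\bar Z)_+$, and the choice $X=I$ shows that $\mathrm E\bar Z=1$. The quantum problem is thereby bounded by a classical test with likelihood ratio $\bar Z$.

Equation (8) implies $\bar Z\ge1-\sum_\nu c^2/d_E^2$, and so

$$\Delta\le m_\nu/d_E^2.\tag{9}$$

A second bound retains the denominator of Eq. (8). Pinsker's inequality gives $2\Delta^2\le-\mathrm E\ln\bar Z$. Using $x\le-\ln(1-x)\le x/(1-x)$, we find

$$4\Delta^2\le\frac{m_\nu}{d_E^2-T^2}-\frac{m_\lambda}{d^2}=\frac1{d_E^2-T^2}\left[m_\nu-\frac{m_\lambda}{d_S^2}+\frac{m_\lambda T^2}{d^2}\right].\tag{10}$$

## III. LOWER BOUNDS ON THE MEASUREMENT TIME

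Suppose that a protocol decides between $d_E=D$ and $d_E=D'>D$ with success probability $2/3$, averaged over Haar-distributed $U$. The initial state of $SM$ is the same in both cases, and hence so is $\rho^\infty$. The two averaged final states have trace distance at least $1/3$, so $\Delta\ge1/6$ for one of the two dimensions. Upper bounds on $\Delta$ therefore give lower bounds on $T$.

### A. Protocols that archive some outputs

We call a step *archived* if its output is moved into a part of the memory that is not touched again before the final measurement. The other steps may use any feedback. Suppose that among any $g$ consecutive steps at least one is archived.

For an archived step, $B_t$ is maximally mixed and uncorrelated with all of the rest of $\mathcal W$. Let the window $[s,v)$ contain $m$ such steps. Averaging $R_{suv}$ over these $m$ registers leaves a permutation operator times $d_S^{-m+z}$, where $z$ counts the cycles lying entirely within them. Since $r_{suv}$ has no fixed point in the window, $z\le m/2$. With $k=v-s$ we get

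$$|\langle\Psi|R_{suv}|\Psi\rangle|\le2^{-\lfloor k/g\rfloor/2}.$$

There are at most $Tk$ triples with a given $k$. Equation (6) therefore gives

$$m_\nu\le T^2+Tg^2\sum_{j\ge0}(j+1)2^{-j/2}\le T^2+12g^2T,$$

which we insert into Eq. (9).

**Result 2.** *Let $U$ be Haar distributed and $T\le d_E/2$. A protocol that archives at least one of any $g$ consecutive steps satisfies*

$$\Delta\le\frac{T^2+12g^2T}{d_E^2}.\tag{11}$$

*If $g\le\sqrt D$, it needs $\Omega(D)$ steps to distinguish dimension $D$ from any larger dimension.*

### B. Arbitrary feedback

Coherent feedback can make $m_\nu$ of order $T^3$. This already happens when the observer leaves the system alone. However, $m_\lambda$ then grows as well, and we now show that the two nearly cancel in Eq. (10).

The last register on which $R_{s+1,u+1,v+1}$ acts is $B_v$. A partial trace over $B_v$ deletes $v$ from its cycle, which turns $r_{s+1,u+1,v+1}$ into $r_{suv}\circ(s\,u)$. Let $F_{su}$ be the swap of $B_s$ and $B_u$, and put $G_{su}=F_{su}-1/d_S$. By Eq. (4),

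$$\langle\Psi|R_{s+1,u+1,v+1}|\Psi\rangle-\frac{\langle\Psi|\tilde R_{suv}|\Psi\rangle}{d_S^2}=\frac{\langle\Psi|\tilde R_{suv}G_{su}|\Psi\rangle}{d_S}.\tag{12}$$

Note that $\mathrm{Tr}_{B_u}G_{su}=0$ and $\|G_{su}\Psi\|^2=1-d_S^{-2}$.

Fix $p=u-s$ and $v$, and consider the vectors $e_s=\tilde R_{s,s+p,v}G_{s,s+p}\Psi$. For $s<s'$ one has $r_{s',s'+p,v}^{-1}\,r_{s,s+p,v}=r_{s,s+p,s'+p}$. Hence

$$\langle e_{s'}|e_s\rangle=\langle\Psi|\,G_{s',s'+p}\,\tilde R_{s,s+p,s'+p}\,G_{s,s+p}\,|\Psi\rangle .$$

The last two operators act only on registers that precede $B_{s'+p}$, so this expression vanishes by Eq. (4). The vectors $e_s$ are thus orthogonal, and $|\sum_s\langle\Psi|e_s\rangle|\le\sqrt T$.

There are at most $T^2/2$ pairs $(p,v)$. Equation (12) accounts for all terms of the sum in Eq. (6) except the $\binom T2$ terms with first index $1$, each of modulus at most one. Therefore

$$m_\nu-\frac{m_\lambda}{d_S^2}\le T^2+\frac{T^{5/2}}{2d_S}.\tag{13}$$

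Moreover $m_\lambda\le\sum_{k<T}k^2\le T^3/3$. With $x=T^{5/2}/(d_Sd_E^2)$ and $T\le d_E/2$, Eq. (10) becomes

$$3\Delta^2\le T^2/d_E^2+x/2+x^2/3 .$$

Since $\Delta\le1$, we may assume $x\le1$, and we arrive at the following bound.

**Result 3.** *Let $U$ be Haar distributed and $T\le d_E/2$. Every protocol of Sec. II A satisfies*

$$\Delta^2\le\frac{T^2}{d_E^2}+\frac{T^{5/2}}{d_Sd_E^2}.\tag{14}$$

*It therefore needs $\Omega(\min\{D,\,d_S^{2/5}D^{4/5}\})$ steps to distinguish dimension $D$ from any larger dimension.*

## IV. MEASURING THE EFFECTIVE ENVIRONMENTAL DIMENSION

### A. The observable

In this section $U$ is any fixed unitary, for instance $e^{-iHt}$. Before each step the observer prepares $S$ and a fresh ancilla in the same pure state. After the step, both are stored as one register, so every step is archived. One step is then an isometry $\sum_x|x\rangle\otimes K_x$ on $E$, and the environment evolves under the channel $\Lambda(\rho)=\sum_xK_x\rho K_x^\dagger$.

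We assume that $\Lambda$ is mixing, meaning that $\Lambda^m\to\Lambda_\infty=\omega\,\mathrm{Tr}$ for a state $\omega$, and define

$$d_{\rm eff}=1/\mathcal P,\qquad\mathcal P=\mathrm{Tr}\,\omega^2.\tag{15}$$

This number can depend on the state in which $S$ is prepared. Uncoupled factors of $E$ and subspaces that are never reached do not affect the stored registers and are omitted from $E$.

Two quantities describe the relaxation. Call $X$ centered if $\mathrm{Tr}\{\omega X\}=0$, and put $\|X\|_\omega^2=\mathrm{Tr}\{\omega X^\dagger X\}$. Let $\mu_m$ be the least constant such that $\|\Lambda^{*m}(X)\|_\omega\le\mu_m\|X\|_\omega$ for all centered $X$, with $\mu_0=1$. For an integer $\ell\ge1$ we set

$$t_{\rm rel}=1+2\sum_{m\ge1}\mu_m,\qquad\eta=\|\Lambda^\ell-\Lambda_\infty\|_{1\to1}.$$

Choose cuts $\mathbf t=(t_1,t_2,t_3,t_4)$ with $t_4\le T$ and $t_i-t_{i-1}\ge2\ell$, where $t_0=0$. For $T\ge16\ell$ there are at least $T^4/384$ choices. Let $\pi_{\mathbf t}$ exchange the stretches $(t_1,t_2]$ and $(t_3,t_4]$ of stored registers, shifting the stretch between them as needed. Such permutations are known as block interchanges [14]. The observer measures

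$$\Xi=\text{the average of }\pi_{\mathbf t}\text{ over all choices of }\mathbf t .$$

This operator is Hermitian because the family is closed under inversion.

For two stretches of equal length, $\pi_{\mathbf t}$ is an ordinary swap test. Its mean is close to $\mathcal P^2$, so about $d_{\rm eff}^4$ independent repetitions would be needed. The gain comes from the fact that a single record contains about $T^4$ tests whose fluctuations are nearly uncorrelated.

### B. The mean squared error

Let $\Omega$ be the joint state of the stored registers, the environment and a purification of its initial state. Denote by $\Omega[X_1\otimes\cdots\otimes X_4;\mathbf t]$ the vector obtained when $X_i$ is applied to $E$ after step $t_i$, extended linearly in the first argument. The matrix units $E_{ij}=|i\rangle\langle j|$ satisfy

$$\sum_{ijkl}E_{lk}\,Y_4\,E_{ji}\,Y_3\,E_{kl}\,Y_2\,E_{ij}=Y_2Y_3Y_4$$

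for arbitrary operators $Y_2,Y_3,Y_4$. We apply this to the products of Kraus operators along the three inner stretches. With the swap $F=\sum_{ij}E_{ij}\otimes E_{ji}$, the result is

$$\pi_{\mathbf t}^{-1}\Omega=\Omega[F_{13}F_{24};\mathbf t].\tag{16}$$

Next we split each tensor factor into its mean and its centered part, as in Hoeffding's decomposition [15]:

$$F=\mathcal P+(\omega-\mathcal P)\otimes I+I\otimes(\omega-\mathcal P)+\tilde F.$$

These terms are orthogonal with respect to $\omega\otimes\omega$, and $F$ has norm one. Also $\|\omega-\mathcal P\|_\omega^2\le\mathrm{Tr}\,\omega^3\le\mathcal P$. Hence $F_{13}F_{24}=\sum_{J\subseteq\{1,2,3,4\}}F_J$, where $F_J$ is centered in the slots $J$ and trivial in the others, and

$$F_\emptyset=\mathcal P^2,\qquad\|F_J\|_{\omega^{\otimes4}}^2\le\mathcal P^{4-|J|}.$$

Each $F_J$ is a sum of $d_E^4$ product operators whose factors have operator norm at most $2$.

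The overlap of $\Omega[\bigotimes_iY_i;\mathbf t']$ with $\Omega[\bigotimes_iX_i;\mathbf t]$ is computed as follows. One evolves the initial state of $E$ under $\Lambda$, multiplies by $X_i$ from the left at time $t_i$ and by $Y_i^\dagger$ from the right at time $t_i'$, and takes the trace. Only the slots in $J$ count as insertions.

Replace every uninterrupted power $\Lambda^m$ with $m\ge\ell$ that precedes an insertion by $\Lambda_\infty$. Since channels contract the trace norm, this changes the overlap by at most $8\cdot2^8\eta$. The overlap now factorizes into clusters of insertions, each starting from the state $\omega$.

Cuts of the same family are at least $2\ell$ apart, so a cluster contains at most one $X$ and one $Y$. A cluster with a single centered insertion vanishes. A pair at distance $m$ contributes

$$\mathrm{Tr}\{\omega\,\Lambda^{*m}(Y)^\dagger X\}\quad\text{or}\quad\mathrm{Tr}\{\omega\,Y^\dagger\Lambda^{*m}(X)\},$$

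which is a sesquilinear form of norm at most $\mu_m$. Both families of cuts are increasing, so a nonzero contribution pairs $t_i$ with $t_i'$ for every $i\in J$. Norms of forms multiply under tensor products, and therefore

$$\big|\langle\Omega[F_J;\mathbf t']\,|\,\Omega[F_J;\mathbf t]\rangle\big|\le\mathcal P^{4-|J|}\prod_{i\in J}\mu_{|t_i-t_i'|}+Cd_E^8\eta.\tag{17}$$

Prescribed values of $|J|$ cuts occur with probability at most $384\,T^{-|J|}$. We average Eq. (17) over $\mathbf t,\mathbf t'$ and use the triangle inequality over the nonempty sets $J$. This yields

$$\|(\Xi-\mathcal P^2)\Omega\|^2\le C\sum_{k=1}^4\mathcal P^{4-k}\left(\frac{t_{\rm rel}}T\right)^k+Cd_E^8\eta.\tag{18}$$

**Result 4.** *Let $\Lambda$ be mixing and $0<\epsilon\le1$, and choose $\ell$ such that $\eta\le\epsilon\,d_E^{-12}$. If*

$$T\ge\max\{16\ell,\ t_{\rm rel}\,d_{\rm eff}/\epsilon\},$$

*then one measurement of $\Xi$ gives $d_{\rm eff}^{-2}$ with mean squared relative error at most $C\epsilon$, for every initial state of the environment.*

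The observer needs only rough upper bounds in order to choose $\ell$ and $T$. No other knowledge of $U$ enters.

### C. The uniform ensemble

Let $S$ be prepared maximally entangled with its ancilla, so that $\Lambda$ is unital. Appendix B shows that there is an absolute constant $\mu<1$ with the following property. For Haar-distributed $U$ and all $d_S,d_E\ge2$, with probability at least $1-e^{-d_E}$,

$$\|\Lambda(X)\|_2\le\mu\|X\|_2\quad\text{for all traceless }X.\tag{19}$$

Then $\omega=I/d_E$ and $d_{\rm eff}=d_E$. Furthermore $t_{\rm rel}\le(1+\mu)/(1-\mu)$ and $\eta\le\sqrt{d_E}\,\mu^\ell$, so $\ell=O(\log d_E)$ suffices.

By Result 4 and Chebyshev's inequality, $O(d_E)$ steps determine a large $d_E$ to any fixed relative accuracy and confidence. Together with Results 2 and 3, this shows that the cost is $\Theta(d_E)$ in two cases:

- for arbitrary protocols, if $d_S\ge\sqrt{d_E}$;
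- for protocols that archive one of any $\sqrt{d_E}$ consecutive steps, for every $d_S\ge2$.

## V. MEASUREMENT WITH TIME REVERSAL

We now allow steps with $U^\dagger$ as well as $U$. The observer first stores a long record and then repeatedly extends it and undoes the extension, in order to amplify a weak signal. The balance between these two stages is borrowed from quantum collision finding [16]. We assume Eq. (19) and $d_E\in\{D,qD\}$, with a constant $q$ fixed below.

### A. Reduction to a chain of entangled pairs

Combine $\ell$ steps of Sec. IV C into one isometry $V$, which appends a *block* of registers. The observer implements $V$ by a unitary acting on a blank block and can now invert this unitary.

Let $V_0$ be the isometry that moves the state of $E$ into a *left leg* and creates a maximally entangled pair of a *right leg* and the new $E$. Both legs have dimension $d_E$. Writing $K_{\mathbf x}$ for the Kraus operators of $\Lambda^\ell$, we have

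$$V=(\Gamma\otimes I_E)V_0,\qquad\Gamma|i,j\rangle=\sqrt{d_E}\sum_{\mathbf x}\langle j|K_{\mathbf x}|i\rangle\,|\mathbf x\rangle.$$

The matrix elements of $\Gamma^\dagger\Gamma$ are $d_E\langle j|\Lambda^\ell(E_{ii'})|j'\rangle$. By Eq. (19), $\|\Gamma^\dagger\Gamma-I\|\le d_E^2\mu^\ell$, which is below $D^{-2}$ for some $\ell=O(\log D)$.

We replace $\Gamma$ by the isometry in its polar decomposition. This changes the implementing unitary by $O(D^{-2})$, which is negligible over the fewer than $D$ uses needed below. The same isometry acts on every block, so it intertwines the block permutations. We may therefore calculate with $V_0$.

Let $\Omega$ now be the state after blocks $0,1,\dots,N$ have been created, with $N$ even. For the transposition $\sigma_j=(j,\,N{+}1)$ of block $j$ with one further block,

$$V_0^\dagger\sigma_jV_0=F_j/d_E,\qquad 1\le j\le N,$$

where $F_j$ swaps $E$ with the left leg of block $j$. In the state $\Omega_j=F_j\Omega$, the blocks $j,\dots,N$ form a closed ring of length $k_j=N-j+1$. This state is invariant under the group $\mathcal C_j$ of cyclic shifts of these blocks. Let $\Pi_j$ be the average over $\mathcal C_j$, and define

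$$W_*=\sum_{j=1}^{N/2}\Pi_j\sigma_j.$$

### B. The signal

Let $\mathrm{tr}$ denote the coefficient of the identity in the group algebra of the permutations of blocks $1,\dots,N+1$. Appendix C truncates $W_*$ to an element

$$W=\sum_{j=1}^NW_j\sigma_j,\quad W_j\in\mathbb C[\mathcal S_N],\qquad\|W\|\le1,\qquad\mathrm{Re}\,\mathrm{tr}\{W_*^\dagger W\}\ge c_0=\tfrac1{1600}.\tag{20}$$

The part of $WW^\dagger$ supported on $\mathcal S_N$ is $\sum_jW_jW_j^\dagger$, so this sum is at most $I$. It follows that

$$Y=V_0^\dagger WV_0=\frac1{d_E}\sum_jW_jF_j\quad\text{satisfies}\quad\|Y\|\le\frac{\sqrt N}{d_E}.\tag{21}$$

To bound $\|Y\Omega\|$ from below, put

$$\zeta=d_EY\Omega=\sum_jW_j\Omega_j,\qquad\xi=\sum_{j\le N/2}\Omega_j/k_j.$$

Both are combinations of *wirings*. A wiring is a product of maximally entangled pairs that matches the $N+1$ right legs with $E$ and the left legs of blocks $1,\dots,N$. Two wirings that differ by a permutation $\kappa$ have overlap $d_E^{-|\kappa|}$, where $|\kappa|$ is the least number of transpositions with product $\kappa$.

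Consider first the formal inner product in which the wirings are orthonormal. In it, $\zeta$ has norm at most $\sqrt N$, by the argument for Eq. (21). Block permutations preserve the ring length, and the stabilizer of $\Omega_j$ in $\mathcal S_N$ is $\mathcal C_j$. The formal inner product of $\xi$ and $\zeta$ is therefore

$$\sum_{j\le N/2}\mathrm{tr}\{\Pi_jW_j\}=\mathrm{tr}\{W_*^\dagger W\}.$$

The coefficients of $\xi$ are positive with sum at most one. For $N\le d_E$, the Cauchy–Schwarz inequality shows that the true inner product differs from the formal one by at most

$$\sqrt N\Big(\sum_{\kappa\ne e}d_E^{-2|\kappa|}\Big)^{1/2}=\sqrt N\Big(\prod_{j=1}^N(1+j/d_E^2)-1\Big)^{1/2}\le\frac{\sqrt2\,N^{3/2}}{d_E}.$$

Let $N$ be the largest even number with $\sqrt2N^{3/2}\le c_0D/2$. Then $|\langle\xi|\zeta\rangle|\ge c_0/2$. Since $\|\xi\|^2\le2/N+d_E^{-2}\le3/N$, we obtain

$$\|Y\Omega\|\ge\frac{c_0}4\,\frac{\sqrt N}{d_E}.\tag{22}$$

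### C. The test

The observer dilates $W$ to a unitary on the memory. Creating a block, applying this unitary and undoing the creation gives a unitary that contains $Y$ as its submatrix between blank registers. We use singular value estimation [17]. With $O(\delta^{-1}\log\epsilon^{-1})$ uses of this unitary and its inverse, it samples from the spectral measure of $(Y^\dagger Y)^{1/2}$ in the input state, up to additive error $\delta$ and failure probability $\epsilon$. The required reflections act on the memory alone.

Put $y_0=\sqrt N/D$ and $q=32/c_0$. For $d_E=D$, Eqs. (21) and (22) imply that the sampled value is at least $c_0y_0/8$ with probability at least $c_0^2/32$. For $d_E=qD$, it never exceeds $c_0y_0/32$. A constant number of runs with $\delta=c_0y_0/32$ and small constant $\epsilon$ separates the two cases. Each run may start from any state of $E$ and takes $\ell\cdot O(N+D/\sqrt N)$ steps.

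**Result 5.** *There is an absolute integer $q$ such that, for Haar-distributed $U$, every $d_S\ge2$ and all large $D$, an observer with access to $U$ and $U^\dagger$ can decide between $d_E=D$ and $d_E=qD$ with probability $0.9$ in $O(D^{2/3}\log D)$ steps.*

By Result 3, the same task takes $\Omega(D^{4/5})$ steps without $U^\dagger$.

## VI. CONCLUSIONS

For any mixing dynamics, the effective dimension (15) can be measured through the open system alone. Apart from an additive mixing time, this takes a number of relaxation times linear in that dimension, which answers the request of Ref. [2] for observers with a quantum memory. For the Haar ensemble, the representation (5) controls moments of order proportional to $d_E$. It shows that the linear law is optimal for $d_S\ge\sqrt{d_E}$, and for any protocol that archives one output in every $\sqrt{d_E}$ steps. Time reversal provably shortens the task of telling apart two dimensions with a fixed large ratio.

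For fixed $d_S$ and uninterrupted coherent feedback, we have not closed the gap between $d_E^{4/5}$ and $d_E$. Nor have we shown that the exponent $2/3$ is optimal with time reversal. Our lower bounds concern the uniform ensemble, and their extension to Hamiltonians with a prescribed spectrum remains open. All costs count interactions with the environment and assume noiseless control of the memory.

## APPENDIX A: MOMENTS OF THE UNITARY GROUP ALONG A CHAIN

### 1. The Weingarten expansion

For $d\ge T$, the formula of Collins and Śniady [18] reads

$$\Big\langle\prod_{t=1}^TU_{i_tj_t}\bar U_{i'_tj'_t}\Big\rangle=\sum_{\sigma,\tau\in\mathcal S_T}\mathrm{Wg}(\tau\sigma^{-1})\prod_t\delta_{i_t,i'_{\sigma(t)}}\delta_{j_t,j'_{\tau(t)}},$$

where $d^T\,\mathrm{Wg}$ is the inverse of $\sum_\pi d^{-|\pi|}\pi$ in the group algebra. We regard $\mathcal S_T$ as the stabilizer of $0$ in the group $\mathcal S_{T+1}$ of permutations of $\{0,\dots,T\}$, and put $\gamma(t)=t+1\bmod(T+1)$.

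In $\mathrm{Tr}\{K_{w'}^\dagger K_w\}$ we have $i_t=(b_t,e_t)$ and $j_t=(a_t,e_{t-1})$, and likewise for the primed indices. The environmental indices are summed subject to $e_0=e_0'$ and $e_T=e_T'$. Together with the Kronecker deltas, these conditions say that

$$e_t=e'_{\sigma(t)}=e'_{\gamma^{-1}\tau\gamma(t)}\qquad(0\le t\le T).$$

There is one free index for each cycle of $\gamma^{-1}\tau\gamma\sigma^{-1}$. Equation (2) then gives

$$L=\sum_{\sigma,\tau\in\mathcal S_T}d^T\,\mathrm{Wg}(\tau\sigma^{-1})\;d_E^{-|\tau\gamma\sigma^{-1}\gamma^{-1}|}\;\tau_A\sigma_B.\tag{A1}$$

Expansions of this kind appear in Refs. [7,8]. The next step avoids estimating them term by term.

### 2. The two diagrams

On $\mathbb C[\mathcal S_{T+1}]\otimes\mathcal W$, with orthonormal basis $|\pi\rangle|w\rangle$, define the unitary representations

$$\alpha(\tau)|\pi\rangle|w\rangle=|\tau\pi\rangle\,\tau_A|w\rangle,\qquad\beta(\sigma)|\pi\rangle|w\rangle=|\pi\sigma^{-1}\rangle\,\sigma_B|w\rangle,\qquad\varepsilon(\kappa)|\pi\rangle|w\rangle=|\kappa\pi\rangle|w\rangle,$$

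for $\sigma,\tau\in\mathcal S_T$ and $\kappa\in\mathcal S_{T+1}$. The representations $\alpha$ and $\beta$ commute, and the images of central elements under $\varepsilon$ commute with both. Let $\lambda$ label the isotypic components of $\alpha$, and $\nu$ those of $\varepsilon$. Put

$$\mathcal J|w\rangle=\frac1{\sqrt{T!}}\sum_{\sigma\in\mathcal S_T}\alpha(\sigma)\beta(\sigma)|\gamma\rangle|w\rangle .$$

The cycles $\sigma\gamma\sigma^{-1}=(0,\sigma(1),\dots,\sigma(T))$ are distinct, so $\mathcal J$ is an isometry.

Let $f$ and $h$ be class functions on $\mathcal S_T$ and $\mathcal S_{T+1}$, regarded as elements of the group algebras. The operator $\varepsilon(h)\alpha(f)$ commutes with every $\alpha(\sigma)\beta(\sigma)$, and so

$$\mathcal J^\dagger\varepsilon(h)\alpha(f)\mathcal J=\sum_\sigma\langle\gamma|\varepsilon(h)\alpha(f)\alpha(\sigma)\beta(\sigma)|\gamma\rangle=\sum_{\sigma,\tau}f(\tau\sigma^{-1})\,h(\tau\gamma\sigma^{-1}\gamma^{-1})\,\tau_A\sigma_B.\tag{A2}$$

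We use two identities of Jucys [19]. In the irreducible representation of $\mathcal S_m$ with a given diagram:

- the element $\sum_\pi x^{-|\pi|}\pi$ acts as $\prod_\square(1+c/x)$;
- the sum of all 3-cycles acts as $\sum_\square c^2-\binom m2$.

The first identity and Eqs. (A1) and (A2) prove Eq. (5).

The operator $|\pi\rangle\mapsto\mathrm{sgn}(\pi)|\pi\rangle$ is a constant sign on the range of $\mathcal J$. Conjugation by it twists $\alpha$ and $\varepsilon$ with the sign character, which transposes both diagrams. This proves the statement about $Z'$.

### 3. The second moments

The commutator $\sigma\gamma\sigma^{-1}\gamma^{-1}$ is a 3-cycle precisely when the cyclic order $(0,\sigma(1),\dots,\sigma(T))$ differs from $\gamma$ in exactly three arrows. After three arrows of $\gamma$ are cut, there are two ways to redirect all of them. One produces three cycles. The other produces a single cycle in which two adjacent intervals are exchanged. The solutions $\sigma$ are therefore exactly the permutations $r_{suv}$ with $1\le s<u<v\le T+1$.

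In Eq. (A2), take $f=\delta_e$ and let $h$ be the indicator of 3-cycles. Then $\tau=\sigma=r_{suv}$, which gives Eq. (6). Next take $h=\delta_e$ and let $f$ be the indicator of 3-cycles. Then $\tau=\gamma\sigma\gamma^{-1}$, which lies in $\mathcal S_T$ exactly when $\sigma$ fixes $T$. Hence $\sigma=r_{suv}$ with $v\le T$ and $\tau=r_{s+1,u+1,v+1}$, which gives Eq. (7).

## APPENDIX B: RELAXATION OF A GENERIC ENVIRONMENT

We prove Eq. (19) for $\Lambda(X)=\mathrm{Tr}_S\{U(I/d_S\otimes X)U^\dagger\}$. We use Szarek's estimate [20] for the projections of rank $r\le m/2$ in $\mathbb C^m$. For $0<\delta\le1$, their covering number at Hilbert–Schmidt radius $\delta\sqrt r$ lies between $(C\delta)^{-2r(m-r)}$ and $(C/\delta)^{2r(m-r)}$. By a packing argument, and after enlarging $C$, a ball of radius $3\delta\sqrt r$ has invariant measure at most $(C\delta)^{2r(m-r)}$.

Suppose that two projections $P,P'$ on $E$, of rank $r\le d_E/2$, satisfy

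$$\|U(I\otimes P)U^\dagger-I\otimes P'\|_2\le\delta\sqrt{d_Sr}.\tag{B1}$$

Then two points of a net of radius $\delta\sqrt r$ satisfy the same inequality with $3\delta$. Put $n=r(d_E-r)$. For $d_S\ge2$ and $C\delta\le1$, this has probability at most

$$(C/\delta)^{4n}(C\delta)^{2d_S^2n}\le(C^3\delta)^{4n}.$$

With $\delta=1/(eC^3)$ the right side is at most $e^{-2rd_E}$, and the sum over $r\ge1$ is at most $e^{-d_E}$.

Outside this event, Eq. (B1) fails for all $P,P'$. This means that $\mathrm{Tr}\{P'\Lambda(P)\}\le(1-\delta^2/2)r$. The eigenvalues of $\Lambda(P)$ lie in $[0,1]$ and sum to $r$, so the sum of their squares is at most the sum of the $r$ largest. Consequently

$$\mathrm{Tr}\{P\,\Lambda^*\Lambda(P)\}\le(1-\delta^2/2)\,r.\tag{B2}$$

We conclude with Cheeger's inequality, as is usual for quantum expanders [21]. Let $\sum_ix_i|i\rangle\langle i|$ be a Hermitian eigenvector of $\Lambda^*\Lambda$ for its largest eigenvalue on traceless operators. The matrix $p_{ij}=\langle i|\Lambda^*\Lambda(|j\rangle\langle j|)|i\rangle$ is symmetric and stochastic. It has the same eigenvalue on the vector $(x_i)$, whose entries sum to zero. By Eq. (B2), its conductance $\phi$ is at least $\delta^2/2$. Cheeger's inequality bounds the eigenvalue by $1-\phi^2/2$. Thus Eq. (19) holds with $\mu^2=1-\delta^4/8$.

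## APPENDIX C: TRUNCATION OF THE TEST OPERATOR

We construct $W$ in Eq. (20), writing $\|X\|_{\rm tr}^2=\mathrm{tr}\{X^\dagger X\}$. All sums run over $j\le N/2$. Factor $W_*=\mathsf R\mathsf C$ into the row $\mathsf R=(\Pi_j)$ and the column $\mathsf C=(\Pi_j\sigma_j)$, and put

$$H=\mathsf R\mathsf R^\dagger=\sum_j\Pi_j,\qquad H'=\mathsf C^\dagger\mathsf C=\sum_j\sigma_j\Pi_j\sigma_j.$$

The groups $\mathcal C_j$ intersect trivially, since their nontrivial elements have different supports. The same holds for the groups $\sigma_j\mathcal C_j\sigma_j$, which shift the blocks $j+1,\dots,N+1$. With $h=\sum_j1/k_j\in[\tfrac12,1]$, we obtain

$$\|W_*\|_{\rm tr}^2=h,\qquad\mathrm{tr}\,H^2=\mathrm{tr}\,H'^2\le h+h^2\le2h.$$

Let $Q$ and $Q'$ be the spectral projections onto $H\le32$ and $H'\le1024$. Then $\|QW_*Q'\|\le\sqrt{32\cdot1024}<200$. Because $Q\in\mathbb C[\mathcal S_N]$ and the cosets $\mathcal S_N\sigma_j$ are disjoint,

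$$\|(1-Q)W_*\|_{\rm tr}^2=\mathrm{tr}\{(1-Q)H\}\le\frac{2h}{32}.$$

The factorization gives

$$\|QW_*(1-Q')\|_{\rm tr}^2\le32\,\mathrm{tr}\{(1-Q')H'\}\le\frac{32\cdot2h}{1024}.$$

Both bounds equal $h/16$. Hence $\|QW_*Q'-W_*\|_{\rm tr}\le\sqrt h/2$, and $\mathrm{Re}\,\mathrm{tr}\{W_*^\dagger QW_*Q'\}\ge h/2\ge1/4$.

Finally, remove from $QW_*Q'$ its part supported on $\mathcal S_N$. Restriction to a subgroup is a conditional expectation, so this at most doubles the norm. It leaves the inner product with $W_*$ unchanged. Division by $400$ gives an element $W$ satisfying Eq. (20).
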